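\documentclass[10pt,a4paper]{article}
\usepackage[body={15.4cm,23.6cm},top=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=magenta,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zx}{\mathbb{Z}_+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\opt}{opt}
\allowdisplaybreaks

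\title{All Positive Solutions of the Risk Sensitive Portfolio Equation\\ with Default Contagion and Countably Many Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the risk sensitive portfolio problem of Bo, Liao and Yu, with $N$ defaultable stocks, default contagion and countably many regimes. For a risk parameter $\theta>0$ and nonnegative interest rates, they constructed one classical solution of the recursive dynamic programming equation (DPE) and identified it with the value function under uniform bounds on the coefficients. We classify all positive solutions, for every $\theta\in(-2,\infty)\setminus\{0\}$, assuming only nondegenerate volatility and positive default intensities in each regime. Whenever solutions exist, a trace at infinity maps them bijectively onto a convex cone of solutions of $2^N$ uncoupled \emph{linear} equations. If the regime chain does not explode, the DPE is solvable exactly when the value is finite; the smallest solution is then the value, and its feedback strategy is admissible and optimal. For $\theta>0$ and nonnegative interest rates we obtain necessary and sufficient conditions for uniqueness among bounded solutions and, for upward skip-free chains, for uniqueness among all positive solutions at every stage of the recursion. In the same range, and without explosion, truncation to $n$ regimes costs at most $(1+\theta/2)\delta_n^{2/(2+\theta)}$, where $\delta_n$ is the exit probability. This exponent is optimal.
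\end{abstract}

\section{Introduction}

A Markov chain of economic regimes is one of the simplest devices that let interest rates, returns and default rates move together. When the chain comes from discretizing a factor with unbounded range, it has infinitely many states. The market coefficients are then usually unbounded as well: Sharpe ratios and default intensities grow, volatilities approach zero, and interest rates may be negative.

Default contagion adds a second layer. Each default changes the intensities of the survivors, so the dynamic programming equation (DPE) becomes a recursive system indexed by the default state. We study this system for the risk sensitive criterion, which was developed for asset management by Bielecki and Pliska~\cite{BP} and treated in a default-free market with finitely many regimes by Andruszkiewicz, Davis and Lleo~\cite{ADL}.

The closest work is that of Bo, Liao and Yu~\cite{BLY}, whose model we use. They take a risk parameter $\theta>0$, nonnegative interest rates and countably many regimes. Their main result \cite[Theorem 4.2]{BLY} states that the solutions $\varphi_n$ of the problems truncated to $n$ regimes converge to a classical solution $\varphi^*$ of the DPE. Under a condition (C.1), which bounds all coefficients uniformly over the regimes, they identify $\varphi^*$ with the value function, prove admissibility of its feedback strategy and estimate the truncation error \cite[Propositions 4.4, 4.5, Lemma 4.11]{BLY}. Their results do not say which other solutions the DPE has, or whether $\varphi^*$ is the value when (C.1) fails, and they exclude $\theta\in(-2,0)$.

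Later work on this model treats hidden regimes \cite{BLY2} and consumption with finitely many regimes \cite{SWY}. Gutekunst, Herdegen and Hobson~\cite{GHH} characterize well-posedness of the default-free infinite horizon consumption problem with finitely many regimes. For risk sensitive Markov decision processes with unbounded rates, Guo, Liu and Zhang~\cite{GLZ} prove uniqueness in a weighted class under drift conditions. In semimartingale markets, optimal strategies are obtained by duality \cite{KS}, and Nutz~\cite{Nutz} characterizes the opportunity process as the minimal solution of a Bellman equation. Entire solution sets have been studied for ergodic Bellman equations by Kaise and Sheu~\cite{KaiseSheu}, and by Nadtochiy and Tehranchi~\cite{NT} for portfolio equations that can be linearized exactly, for instance by the power transform of Zariphopoulou~\cite{Zar}. A power transform does not linearize the present DPE.

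We make two contributions. The first is Theorem~\ref{thm:main}, which replaces the construction of one solution by a classification of all positive solutions. It holds for every $\theta\in(-2,\infty)\setminus\{0\}$, for interest rates of either sign, and without growth conditions. When solutions exist, each is determined by its traces at infinity. These traces solve $2^N$ uncoupled linear equations and range over a convex cone. Uniqueness thereby becomes a linear question, for which Theorem~\ref{thm:unique} gives explicit criteria. They show that the DPE can have a continuum of positive classical solutions even under (C.1), and also when the regime is a Poisson process.

The second contribution removes (C.1) from the control problem when the regime chain does not explode. Theorem~\ref{thm:verif} shows that the smallest solution is the value whenever the latter is finite, and that its feedback strategy is admissible and optimal. For $\theta>0$ and nonnegative interest rates, Theorem~\ref{thm:error} bounds the truncation error by $(1+\theta/2)\delta_n^{2/(2+\theta)}$, where $\delta_n$ is the probability of leaving the first $n$ regimes. This bound involves neither $N$ nor the market coefficients. Its exponent is optimal, so the linear rate proved in \cite{BLY} under (C.1) fails in general.

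The proofs rest on one observation. The DPE is concave in $\varphi$ and convex in $\varphi^{2/(2+\theta)}$ if $\theta>0$, and the reverse holds if $\theta<0$. This traps the nonlinear solution operator between two expressions built from a single linear operator. The exponent is familiar from power utility duality, and several other ideas are borrowed. The recursion over default states and the exhaustion by finite sets follow \cite{BLY}. Labelling nonlinear solutions by linear ones is modelled on the moderate solutions of $\Delta u=u^\alpha$; see Dynkin~\cite{Dynkin}. Our linear criteria are discrete relatives of the results of Murata~\cite{Murata} and Ishige and Murata~\cite{IM} on the positive Cauchy problem, and of stochastic completeness at infinity \cite{KL}. The minimality of the value is the counterpart of the result of \cite{Nutz}, and perturbing the wealth in a verification argument is a known device; see \cite{HHJ}.

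Section~\ref{sec:model} presents the market and Section~\ref{sec:problem} the control problem with its DPE. Section~\ref{sec:main} contains the main results and their proofs. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}

Fix a horizon $T>0$. The market is driven by a Markov chain $(Y,Z)$ and an independent $d$-dimensional Brownian motion $W$. We use the augmented filtration that they generate.

\subsection{Regime-Switching Process}

The regime $Y$ is the minimal Markov chain on $\Zx=\{1,2,\ldots\}$ with generator $Q=(q_{il})$, where $q_{il}\ge0$ for $l\ne i$ and $q_i:=-q_{ii}=\sum_{l\ne i}q_{il}<\infty$. Let $D_n=\{1,\ldots,n\}$. For the chain started at time $t$, put
\[
\tau_n:=\inf\{s\ge t:\ Y(s)\notin D_n\},\qquad \zeta:=\lim_{n\to\infty}\tau_n .
\]
We call $Q$ non-explosive if $\zeta=\infty$ a.s.\ for every initial regime. Statements about trading assume this. Sections~\ref{sec:finite}--\ref{sec:unique} concern the DPE alone and do not. Standard facts on minimal chains can be found in \cite{Norris}.

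\subsection{Credit Risk Model}

The default indicator $Z$ takes values in $\cS=\{0,1\}^N$. Let $A(z)=\{j:z_j=0\}$ be the set of survivors, and for $j\in A(z)$ let $z^j$ be $z$ with its $j$-th entry set to $1$. From $(i,z)$ the pair $(Y,Z)$ jumps to $(l,z)$ at rate $q_{il}$, and to $(i,z^j)$ at rate $\lambda_j(i,z)>0$ for $j\in A(z)$. There are no other jumps. The compensated default processes are given by $dM_j=dZ_j-(1-Z_j)\lambda_j(Y,Z)\,ds$. We write $e_N=(1,\ldots,1)^\top$.

\subsection{Price Processes}

The bank account earns the rate $r(Y(s))$, and the stock prices satisfy
\[
d\tilde P(s)={\rm diag}(\tilde P(s-))\big[\mu(Y(s))\,ds+\sigma(Y(s))\,dW(s)-dM(s)\big].
\]
Here $r(i)\in\R$, $\mu(i)\in\R^N$, and $\sigma(i)\in\R^{N\times d}$ is such that $\sigma(i)\sigma(i)^\top$ is positive definite. Nothing else is assumed unless stated. For comparison, the condition used in \cite{BLY} is the following.
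\begin{itemize}
\item[(C.1)] The functions $r\ge0$ and $\mu$ are bounded, and both the intensities $\lambda_j$ and the eigenvalues of $\sigma\sigma^\top$ are bounded above and away from zero.
\end{itemize}

\section{Dynamic Optimization Problem}\label{sec:problem}

Throughout, $\theta\in(-2,\infty)\setminus\{0\}$ and $p:=\theta/2$. The symbol $\opt$ means $\inf$ if $p>0$ and $\sup$ if $p<0$.

\subsection{Formulation of Portfolio Optimization Problem}

Let $U(z)$ be the set of $\pi\in\R^N$ with $\pi_j<1$ for $j\in A(z)$ and $\pi_j=0$ otherwise.

\begin{definition}
For a starting time $t$, the class $\cU$ consists of all predictable processes $\pi$ with $\pi(s)\in U(Z(s-))$ and $\int_t^T\|\pi(s)\|^2ds<\infty$ a.s.
\end{definition}

The entries of $\pi$ are fractions of wealth. The wealth $X^\pi$ is the strictly positive solution of
\[
dX^\pi=X^\pi_-\big[(r(Y)+\pi^\top(\mu(Y)-r(Y)e_N))\,ds+\pi^\top\sigma(Y)\,dW-\pi^\top dM\big],\qquad X^\pi(t)=1 .
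\]
A convex combination of $X^\pi$ and $X^{\pi'}$ is the wealth of the corresponding wealth-weighted average of $\pi$ and $\pi'$, which lies in $\cU$. The investor maximizes $-\frac2\theta\log J(\pi;t,i,z)$, where
\[
J(\pi;t,i,z):=\Ex_{t,i,z}\big[X^\pi(T)^{-p}\big],\qquad v(t,i,z):=\opt_{\pi\in\cU}J(\pi;t,i,z).
\]
The maximal criterion is $-\frac2\theta\log v$, and we call $v$ the value. In \cite{BLY} the optimization is over the subclass $\tilde\cU$ of feedback strategies for which
\[
\Gamma^\pi:=\mathcal E\Big(-p\int_t^\cdot\pi^\top\sigma(Y)\,dW+\sum_{j=1}^N\int_t^\cdot\big((1-\pi_j)^{-p}-1\big)\,dM_j\Big)
\]
is a martingale. Our optimal strategy will belong to $\tilde\cU$.

\subsection{Dynamic Programming Equations}

For $\pi\in U(z)$, $x>0$ and $y=(y_j)_{j\in A(z)}\ge0$, define
\begin{align*}
k(\pi;i,z)&:=-pr(i)-p\pi^\top(\mu(i)-r(i)e_N)+\tfrac{p(1+p)}2\|\sigma(i)^\top\pi\|^2-\sum_{j\in A(z)}(1+p\pi_j)\lambda_j(i,z),\\
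\tilde H(\pi;i,z,x,y)&:=k(\pi;i,z)\,x+\sum_{j\in A(z)}\lambda_j(i,z)(1-\pi_j)^{-p}y_j,\\
F(i,z;x,y)&:=\opt_{\pi\in U(z)}\tilde H(\pi;i,z,x,y).
\end{align*}
With $Qf(t,i)=\sum_lq_{il}f(t,l)$, the DPE is
\begin{equation}\label{eq:dpe}
\partial_t\varphi(t,i,z)+Q\varphi(t,i,z)+F\big(i,z;\varphi(t,i,z),(\varphi(t,i,z^j))_{j\in A(z)}\big)=0,\qquad \varphi(T,i,z)=1 .
\end{equation}
For $\theta>0$ this is \cite[Eq.~(3.15)]{BLY}, with positions in defaulted stocks set to zero as in Section 4.1 there. We abbreviate $\varphi(\cdot,\cdot,z)$ by $\varphi(z)$.

Let $\cC$ be the set of functions $f:[0,T]\times\Zx\to[0,\infty)$ that are continuous in $t$ and satisfy $\int_0^T\sum_{l\ne i}q_{il}f(t,l)\,dt<\infty$ for every $i$.

\begin{definition}
A positive solution of \eqref{eq:dpe} is a strictly positive function $\varphi$, absolutely continuous in $t$, with $\varphi(z)\in\cC$ for all $z$, that satisfies the terminal condition and satisfies the equation for a.e.\ $t$. It is classical if it is $C^1$ in $t$ and the equation holds for all $t$. A positive supersolution is defined in the same way, with ``$\le0$'' in the equation and terminal value at least $1$.
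\end{definition}

By Lemma~\ref{lem:F}, $F$ is continuous on the open positive orthant. Hence, by Dini's theorem, \emph{a positive solution is classical if and only if every series $\sum_{l\ne i}q_{il}\varphi(t,l,z)$ converges uniformly in $t$}. In particular, bounded solutions are classical, and all solutions are classical if each row of $Q$ has finitely many nonzero entries.

The linear equations in our classification are defined by
\begin{equation}\label{eq:c}
c(i,z):=-\opt_{\pi\in U(z)}k(\pi;i,z),\qquad \cL_zf:=\partial_tf+Qf-c(\cdot,z)f .
\end{equation}
Thus $c(i,z)$ is the value of a quadratic program. Let
\[
\cH_z:=\{h\in\cC:\ h\text{ is absolutely continuous in }t,\ \cL_zh=0\text{ a.e.},\ h(T,\cdot)=0\}.
\]
Each convex cone $\cH_z$ involves one default state only. Taking $\pi=0$ shows that
\begin{equation}\label{eq:cash}
c(i,z)\ge pr(i)\quad\text{and}\quad F(i,z;1,\ldots,1)\le-pr(i)\qquad\text{if }p>0 .
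\end{equation}
If $p<0$, then $(1-\pi_j)^{-p}\le1+p\pi_j$, and therefore
\begin{equation}\label{eq:merton}
F(i,z;1,\ldots,1)\le|p|r(i)+\frac{|p|}{2(1+p)}(\mu(i)-r(i)e_N)^\top(\sigma(i)\sigma(i)^\top)^{-1}(\mu(i)-r(i)e_N).
\end{equation}

\section{Main Results and Verification Theorems}\label{sec:main}

We first study the DPE on finitely many regimes, with arbitrary data on the others, and then pass to the countable state space. Put
\[
\beta:=\frac1{1+p}=\frac2{2+\theta},\qquad a:=\min\{1,\beta\},\qquad b:=\max\{1,\beta\},
\]
and write $x\oplus_sx':=(x^s+x'^s)^{1/s}$ for $x,x'\ge0$. This operation acts pointwise on functions and vectors. For $\varepsilon\in(0,1)$, convexity gives
\begin{equation}\label{eq:oplus}
x\oplus_bx'\le x+x'\le x\oplus_ax'\le(1-\varepsilon)^{1-1/a}x+\varepsilon^{1-1/a}x' .
\end{equation}
In particular, $\cC$ is closed under $\oplus_a$ and $\oplus_b$. By backward induction we mean induction on the number of survivors, starting from $z=e_N$.

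\subsection{Finite State Case of Regime-Switching Process}\label{sec:finite}

Fix $z\in\cS$ and put $\kappa_i:=q_i+c(i,z)$. For a family $y=(y_j(t,i))_{j\in A(z)}$ of nonnegative functions, which plays the role of the post-default values, define
\[
\cN(u,y):=\partial_tu+Qu+F(\cdot,z;u,y).
\]
By Lemma~\ref{lem:F}(i), $\cN$ is positively homogeneous and nondecreasing in $y$, and
\begin{equation}\label{eq:NL}
\cN(u,y)\ge\cN(u,0)=\cL_zu .
\end{equation}
We call $u\in\cC$ \emph{regular on $D_n$} if $u(\cdot,i)$ is strictly positive and absolutely continuous for $i\in D_n$. Relations involving $\cN$ or $\cL_z$ are meant for a.e.\ $t$. The next lemma is our substitute for linear superposition.

\begin{lemma}\label{lem:super}
Let $u,u'$ be regular on $D_n$ and let $y,y'\ge0$. If $\cN(u,y)\le0$ and $\cN(u',y')\le0$ on $D_n$, then $\cN(u\oplus_au',y\oplus_ay')\le0$ on $D_n$. If $\cN(u,y)\ge0$ and $\cN(u',y')\ge0$ on $D_n$, then $\cN(u\oplus_bu',y\oplus_by')\ge0$ on $D_n$.
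\end{lemma}

\begin{proof}
Let $s\in\{a,b\}$ and $\xi_l:=u(t,l)^s$. With $\Phi_s$ as in Lemma~\ref{lem:F}(iii), we have for $i\in D_n$
\[
u(t,i)^{s-1}\cN(u,y)(t,i)=\frac1s\partial_t\xi_i-q_i\xi_i+\sum_{l\ne i}q_{il}\,\xi_i^{1-1/s}\xi_l^{1/s}+\Phi_s\big(\xi_i,y(t,i)^s\big).
\]
The function $(\xi_i,\xi_l)\mapsto\xi_i^{1-1/s}\xi_l^{1/s}$ on $(0,\infty)\times[0,\infty)$ is homogeneous of degree one. It is convex for $s\le1$ and concave for $s\ge1$, hence subadditive for $s=a$ and superadditive for $s=b$. The same is true of $\Phi_s$, and the first two terms are linear. The claims follow because $\oplus_s$ is addition in the variables $(u^s,y^s)$.
\end{proof}

In the rest of this subsection, $y$ is strictly positive and continuous on $[0,T]\times D_n$.

\begin{lemma}\label{lem:finite}
For each $f\in\cC$ there is a unique function $u=\sS_n^yf$, regular on $D_n$, such that
\[
\cN(u,y)=0\ \text{ and }\ u(T,\cdot)=1\ \text{ on }D_n,\qquad u=f\ \text{ outside }D_n .
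\]
It satisfies
\begin{equation}\label{eq:apriori}
e^{-\kappa_i(T-t)}\le u(t,i)\le e^{\kappa_it}u(0,i),\qquad i\in D_n .
\end{equation}
If $w$ is regular on $D_n$, $\cN(w,y)\le0$ and $w(T,\cdot)\ge1$ on $D_n$, and $w\ge f$ outside $D_n$, then $w\ge\sS_n^yf$. The same holds with all these inequalities reversed. In particular, $\sS_n^yf$ is nondecreasing in $f$ and $y$.
\end{lemma}

\begin{proof}
This is an ordinary differential equation in $(0,\infty)^n$, locally Lipschitz in the unknown, with the integrable forcing $\sum_{l>n}q_{il}f(t,l)$. It has a unique local solution backward from $T$. By \eqref{eq:NL}, $e^{-\kappa_it}u(t,i)$ is nonincreasing. This gives the lower bound in \eqref{eq:apriori}, so $u\ge m$ on $D_n$ for a constant $m>0$. Since $F(i,z;x,y)\le xF(i,z;1,y/m)$ for $x\ge m$, Gronwall's inequality excludes blow-up. The solution therefore exists on $[0,T]$, and the same monotonicity gives the upper bound in \eqref{eq:apriori}.

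For the comparison, let $\Delta(t)=\sum_{i\le n}(u-w)^+(t,i)$. The off-diagonal entries of $Q$ are nonnegative, and $F$ is Lipschitz on compact subsets of the open orthant. Hence $-\Delta'\le C\Delta$ a.e.\ for some constant $C$. As $\Delta(T)=0$, we get $\Delta=0$. The reversed statement is proved in the same way.
\end{proof}

Likewise, for $f\in\cC$ let $\sP_nf=\sP_n^zf$ be the solution of the linear problem $\cL_zu=0$ and $u(T,\cdot)=0$ on $D_n$, with $u=f$ outside $D_n$. The Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
\sP_nf(t,i)=\Ex_{t,i}\Big[e^{-\int_t^{\tau_n}c(Y(s),z)ds}f(\tau_n,Y(\tau_n));\ \tau_n\le T\Big].
\end{equation}
The comparison argument above applies to this problem as well, without strict positivity. We now control the nonlinear operator by the linear one, uniformly in $n$ and $y$.

\begin{proposition}\label{prop:key}
For all $f,g\in\cC$, we have on $D_n$
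\begin{align}
\sS_n^yf&\le\sS_n^yg\ \oplus_a\ \sP_n(f-g)^+,\label{eq:upper}\\
\sS_n^yf&\ge\sS_n^y0\ \oplus_b\ \sP_nf .\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
Let $\chi$ solve $\cL_z\chi=0$ and $\chi(T,\cdot)=1$ on $D_n$, with $\chi=0$ outside $D_n$. It is strictly positive on $D_n$. Fix $\varepsilon>0$.

The function $w=\sP_n(f-g)^++\varepsilon\chi$ is regular on $D_n$ and satisfies $\cN(w,0)=0$ there. By Lemma~\ref{lem:super}, $u=\sS_n^yg\oplus_aw$ satisfies $\cN(u,y)\le0$ on $D_n$. Its terminal value on $D_n$ is at least $1$, and outside $D_n$ we have $u\ge g+(f-g)^+\ge f$ by \eqref{eq:oplus}. Lemma~\ref{lem:finite} gives $\sS_n^yf\le u$, and $\varepsilon\downarrow0$ gives \eqref{eq:upper}.

Next put $m=1\oplus_b\varepsilon\ge1$ and $u=m^{-1}\big(\sS_n^y0\oplus_b(\sP_nf+\varepsilon\chi)\big)$. Lemma~\ref{lem:super} and homogeneity give $\cN(u,y)\ge\cN(u,y/m)\ge0$ on $D_n$. Moreover $u(T,\cdot)=1$ on $D_n$, and $u=f/m\le f$ outside $D_n$. Thus $u\le\sS_n^yf$, and $\varepsilon\downarrow0$ gives \eqref{eq:lower}.
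\end{proof}

\subsection{Countable State Case of Regime-Switching Process}\label{sec:countable}

Let $\psi_n$ and $\varphi_n$ be the solutions of the whole system \eqref{eq:dpe} on $D_n$ that equal $0$ and $1$, respectively, outside $D_n$. They exist by Lemma~\ref{lem:finite} and backward induction. The functions $\varphi_n$ are the approximations used in \cite{BLY}. Comparison and backward induction show that $\psi_n\le\psi_{n+1}$, and that $\psi_n\le w$ for every positive supersolution $w$. Define
\begin{gather*}
\psi:=\lim_{n\to\infty}\psi_n\in(0,\infty],\\
\cK:=\Big\{(h_z)\in\prod_{z\in\cS}\cH_z:\ \text{some positive supersolution $w$ satisfies $h_z\le w(z)$ for all $z$}\Big\}.
\end{gather*}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\theta\in(-2,\infty)\setminus\{0\}$. The DPE \eqref{eq:dpe} has a positive solution if and only if
\begin{equation}\label{eq:fin}
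\psi(0,i,z)<\infty\qquad\text{for all }(i,z)\in\Zx\times\cS .
\end{equation}
If $\theta>0$ and $r\ge0$, then \eqref{eq:fin} holds and $\psi\le1$ is a classical solution. Whenever \eqref{eq:fin} holds, the following statements are true.
\begin{enumerate}[\rm(i)]
\item The function $\psi$ is the smallest positive solution.
\item For every positive solution $\varphi$, the traces $h_z:=\lim_n\sP_n^z\varphi(z)$ exist. The set $\cK$ is a convex cone, and $\varphi\mapsto(h_z)_{z\in\cS}$ is a bijection from the set of all positive solutions onto $\cK$. It preserves the pointwise order in both directions and sends $\psi$ to $0$.
\item A positive solution is recovered from its traces by backward induction. With $y=(\varphi(z^j))_{j\in A(z)}$ and $u_z:=\lim_n\sS_n^y0$, we have
\[
\varphi(z)=\lim_{n\to\infty}\sS_n^yh_z,\qquad u_z\oplus_bh_z\le\varphi(z)\le u_z\oplus_ah_z .
\]
\item The cone $\cK$ contains every family in $\prod_z\cH_z$ that vanishes for $z\ne0$. Under {\rm(C.1)}, $\cK=\prod_z\cH_z$.
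\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas and the corresponding result for one default state. Fix $z$, and let $y$ be strictly positive on $[0,T]\times\Zx$ and continuous in $t$. A solution of
\begin{equation}\label{eq:step}
\cN(u,y)=0\ \text{ on }\Zx,\qquad u(T,\cdot)=1,
\end{equation}
is required to be regular on every $D_n$. Every solution satisfies $u=\sS_n^yu$ for all $n$.

\begin{lemma}\label{lem:limit}
Let $f\in\cC$, and let $y^n\uparrow y$, where $y^n$ is strictly positive and continuous on $[0,T]\times D_n$. Suppose that $u_n=\sS_n^{y^n}f$ is nondecreasing in $n$ and that $\sup_nu_n(0,i)<\infty$ for all $i$. Then $u=\lim_nu_n$ solves \eqref{eq:step}.
\end{lemma}

\begin{proof}
Fix $i$. For $n\ge i$,
\begin{equation}\label{eq:integral}
u_n(t,i)=1+\int_t^T\Big(\sum_{l\ne i}q_{il}u_n(s,l)-q_iu_n(s,i)+F\big(i,z;u_n(s,i),y^n(s,i)\big)\Big)ds .
\end{equation}
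By \eqref{eq:apriori}, the arguments of $F$ stay in a compact subset of the open orthant. We pass to the limit by monotone convergence in the series and by bounded convergence in the other terms. Thus $u$ satisfies \eqref{eq:integral} with $y$ in place of $y^n$. Taking $t=0$ shows that the limiting series is integrable. Hence $u$ is absolutely continuous and belongs to $\cC$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $u$ solves \eqref{eq:step}, then $\sP_nu$ decreases to a function $\tr u\in\cH_z$, and $\tr u\le u$. Every $h\in\cH_z$ satisfies $\sP_nh=h$.
\end{lemma}

\begin{proof}
By \eqref{eq:NL}, $\cL_zu\le0$, so $\sP_nu\le u$ by comparison. Therefore $\sP_{n+1}u=\sP_n\sP_{n+1}u\le\sP_nu$. Dominated convergence in the integral form of the linear equation, with majorant $u\in\cC$, shows that the limit belongs to $\cH_z$. The last claim is uniqueness for the linear problem on $D_n$.
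\end{proof}

\begin{proposition}\label{prop:step}
Equation \eqref{eq:step} is solvable if and only if $\sup_n(\sS_n^y0)(0,i)<\infty$ for all $i$. In that case $u\mapsto\tr u$ is a bijection from its solutions onto $\cH_z$. The inverse is $h\mapsto u^h:=\lim_n\sS_n^yh$, and
\begin{equation}\label{eq:sandwich}
u^0\oplus_bh\le u^h\le u^0\oplus_ah .
\end{equation}
\end{proposition}

\begin{proof}
We drop the superscript $y$. The condition is necessary, since $\sS_n0\le\sS_nu=u$ for any solution $u$. Assume from now on that it holds.

\emph{Step 1: construction of $u^h$.} Let $h\in\cH_z$. Proposition~\ref{prop:key} with $f=h$ and $g=0$ gives, on $D_n$,
\[
\sS_n0\oplus_bh\le\sS_nh\le\sS_n0\oplus_ah .
\]
In particular $\sS_{n+1}h\ge h$ on $\Zx$, so $\sS_{n+1}h=\sS_n\sS_{n+1}h\ge\sS_nh$. By Lemma~\ref{lem:limit}, $u^h$ solves \eqref{eq:step}, and \eqref{eq:sandwich} follows in the limit.

\emph{Step 2: $\tr u^0=0$.} By \eqref{eq:lower}, $u^0=\sS_nu^0\ge\sS_n0\oplus_b\sP_nu^0$ on $D_n$. Letting $n\to\infty$ gives $(u^0)^b\ge(u^0)^b+(\tr u^0)^b$.

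\emph{Step 3: $\tr u^h=h$.} By \eqref{eq:sandwich} and \eqref{eq:oplus},
\[
h\le u^h\le(1-\varepsilon)^{1-1/a}h+\varepsilon^{1-1/a}u^0 .
\]
Apply $\sP_n$ and let $n\to\infty$. Step 2 gives $h\le\tr u^h\le(1-\varepsilon)^{1-1/a}h$, and we let $\varepsilon\downarrow0$.

\emph{Step 4: there are no other solutions.} Let $u$ be a solution and let $h=\tr u$, so that $h\le u$. Monotonicity and \eqref{eq:upper} give, on $D_n$,
\[
\sS_nh\le u=\sS_nu\le\sS_nh\oplus_a(\sP_nu-h).
\]
Since $\sP_nu\to h$, we obtain $u=u^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every positive solution dominates $\psi$, so \eqref{eq:fin} is necessary. If \eqref{eq:fin} holds, then Lemma~\ref{lem:limit} with $f=0$ and $y^n=(\psi_n(z^j))_j$ shows by backward induction that $\psi$ is a positive solution. This proves the equivalence and (i). If $\theta>0$ and $r\ge0$, the constant $1$ is a supersolution by \eqref{eq:cash}. Then $\psi\le1$, and $\psi$ is classical because it is bounded.

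Let $\varphi$ be a positive solution. Then $\varphi(z)$ solves \eqref{eq:step} with $y=(\varphi(z^j))_j$. Lemma~\ref{lem:trace} and Proposition~\ref{prop:step} give the existence of the traces and (iii). The family of traces lies in $\cK$, since $h_z\le\varphi(z)$. Clearly $\varphi\le\varphi'$ implies $h_z\le h_z'$ for all $z$. The converse follows from (iii) by backward induction, because $\sS_n^yh$ is monotone in $y$ and $h$. In particular the trace map is injective. For $y=(\psi(z^j))_j$ we have $\psi_n(z)\le\sS_n^y0\le\psi(z)$. Hence $\psi(z)=u^0$, and its trace vanishes.

For surjectivity, let $(h_z)\in\cK$ be dominated by the supersolution $w$. Suppose that $\varphi(z^j)\le w(z^j)$ has been constructed for all $j\in A(z)$, and put $y=(\varphi(z^j))_j$. Then $\cN(w(z),y)\le0$, so $\sS_n^y0\le\sS_n^yh_z\le w(z)$. Proposition~\ref{prop:step} provides a solution $\varphi(z)\le w(z)$ of \eqref{eq:step} with trace $h_z$. This completes the induction.

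If $w$ and $w'$ are positive supersolutions, so is $w\oplus_aw'\ge w+w'$, by Lemma~\ref{lem:super}. So is $Cw$ for every constant $C\ge1$. Thus $\cK$ is a convex cone, and (ii) is proved.

For the first claim in (iv), keep $\psi(z)$ for $z\ne0$ and apply Proposition~\ref{prop:step} at $z=0$. Under (C.1), both $c(i,z)$ and $F(i,z;1,\ldots,1)$ are bounded above by a constant $C\ge0$; see \eqref{eq:c}--\eqref{eq:merton}. Given $(h_z)\in\prod_z\cH_z$, the function $f=1+\sum_zh_z$ satisfies $\partial_tf+Qf\le Cf$. Therefore $w(t,i,z)=e^{2C(T-t)}f(t,i)$ is a positive supersolution that dominates the family.
\end{proof}

\subsection{Uniqueness Criteria}\label{sec:unique}

A \emph{path} is a finite or infinite sequence of regimes with $q_{i_mi_{m+1}}>0$ for all $m$. We call $Q$ \emph{upward skip-free} if $q_{i,i+1}>0$ for all $i$ and $q_{il}=0$ for $l>i+1$; downward jumps are unrestricted. Define
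\[
g_t^z(i,l):=\Ex_{0,i}\Big[e^{-\int_0^tc(Y(s),z)ds};\ t<\zeta,\ Y(t)=l\Big],\qquad G_z(i,l):=\int_0^\infty e^{-t}g_t^z(i,l)\,dt .
\]
The equations in \eqref{eq:dpe} for the states $z'\ge z$ form a closed subsystem, which we call the \emph{DPE started from $z$}. For $z=0$ it is the whole DPE.

\begin{theorem}\label{thm:unique}
Assume \eqref{eq:fin}.
\begin{enumerate}[\rm(i)]
\item The DPE started from each $z\in\cS$ has exactly one positive solution if and only if $\cH_z=\{0\}$ for all $z$. If $\cH_z\ne\{0\}$, the DPE started from $z$ has a continuum of positive solutions, and a continuum of classical ones when $\psi$ is classical.
\item If $\sum_m\big(1+(q_{i_m}+c(i_m,z))^+\big)^{-1}=\infty$ along every infinite path, then $\cH_z=\{0\}$.
\item Let $\theta>0$, $r\ge0$, and let $Q$ be upward skip-free. Then $\cH_z=\{0\}$ if and only if $\sum_iG_z(i,i)=\infty$. If also $\sup_iq_{i,i+1}<\infty$, this is equivalent to
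\begin{equation}\label{eq:series}
\sum_{i=1}^\infty\frac1{1+q_i+c(i,z)}=\infty .
\end{equation}
\item Let $\theta>0$ and $r\ge0$. Then $\varphi_n$ decreases to a bounded positive solution $\varphi^*$. The following are equivalent: the DPE has exactly one bounded positive solution; $\varphi^*=\psi$; for every initial regime, $\int_0^\zeta r(Y(s))\,ds=\infty$ a.s.\ on $\{\zeta\le T\}$. In particular, all three hold if $Q$ is non-explosive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If all the cones are trivial, Proposition~\ref{prop:step} and backward induction give uniqueness. Suppose $0\ne h\in\cH_z$. Integrating the linear equation shows that $\bar h(t,i)=\int_t^Th(s,i)\,ds$ is a nonzero element of $\cH_z$. The series $\sum_{l\ne i}q_{il}\bar h(t,l)$ converges uniformly, because its terms are largest at $t=0$. Keep $\psi(z')$ for $z'\ge z$, $z'\ne z$, and use $u^{C\bar h}$ at $z$, with any $C\ge0$. These solutions are distinct. If $\psi$ is classical, so are they, by \eqref{eq:sandwich} and \eqref{eq:oplus}.

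(ii) Let $h\in\cH_z$, extended by zero for $t>T$. Variation of constants gives
\[
h(t,i)=\sum_{l\ne i}q_{il}\int_0^\infty e^{-\kappa_is}h(t+s,l)\,ds .
\]
Fix $i_0$. For a path $\gamma=(i_0,\ldots,i_n)$ put
\[
h_\gamma(t):=\prod_{m<n}q_{i_mi_{m+1}}\int_{[0,\infty)^n}e^{-\sum_{m<n}\kappa_{i_m}s_m}\,h\Big(t+\sum_{m<n}s_m,\ i_n\Big)\,ds_0\cdots ds_{n-1}.
\]
Then $h_\gamma$ is the sum of $h_{\gamma'}$ over the one-step extensions $\gamma'$ of $\gamma$. By Kolmogorov's extension theorem, for fixed $t$ these numbers are the cylinder masses of a measure on the infinite paths from $i_0$, with total mass $h(t,i_0)$.

Fix $\varepsilon\in(0,T)$ and $L>0$. Let $\Pi$ be the set of finite paths from $i_0$ at which $\sum_{m<n}\int_0^\varepsilon e^{-\kappa_{i_m}t}dt$ exceeds $L$ for the first time. We have $\int_0^\varepsilon e^{-\kappa t}dt\ge C_\varepsilon/(1+\kappa^+)$ with $C_\varepsilon>0$. By the hypothesis, every infinite path therefore has exactly one initial segment in $\Pi$. Thus $\sum_{\gamma\in\Pi}h_\gamma(t)=h(t,i_0)$ for all $t$.

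By Tonelli's theorem, $\int_0^\infty e^{-\kappa_{i_m}t}h_\gamma(t)\,dt$ is the expression for $h_\gamma(0)$ with the extra factor $s_m$ in the integrand. That integrand vanishes unless $\sum_ms_m\le T$, so
\[
\sum_{m<n}\int_0^\varepsilon e^{-\kappa_{i_m}t}h_\gamma(t)\,dt\le Th_\gamma(0).
\]
Restricting to $s_0\ge\varepsilon-t$ shows that $h_\gamma(t)\ge e^{-|\kappa_{i_0}|T}h_\gamma(\varepsilon)$ for $t\le\varepsilon$. Summing over $\Pi$ gives $Le^{-|\kappa_{i_0}|T}h(\varepsilon,i_0)\le Th(0,i_0)$. Since $L$, $\varepsilon$ and $i_0$ are arbitrary and $h$ is continuous, $h=0$.

(iii) We drop the index $z$ from $g$ and $G$. By \eqref{eq:cash}, $c\ge0$. Suppose first that $0\ne h\in\cH_z$, again extended by zero. Dynkin's formula at time $s\wedge\tau_n$ and the limit $n\to\infty$ give
\begin{equation}\label{eq:excessive}
\sum_ig_s(1,i)h(s,i)\le h(0,1),\qquad s\in[0,T].
\end{equation}
Since $g_s(1,i)>0$ for $s>0$, this implies $h(0,1)>0$. Let $\nu_1$ be the unit mass at $0$, and for $i\ge2$ let
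\[
\nu_i(du):=\Ex_{0,1}\big[e^{-\int_0^uc(Y(s),z)ds};\ \tau_{i-1}\in du\big].
\]
The chain leaves $D_{i-1}$ at the state $i$. The identity $h=\sP_{i-1}h$ and the strong Markov property therefore give
\[
h(t,1)=\int h(t+u,i)\,\nu_i(du),\qquad g_s(1,i)=\int_{[0,s]}g_{s-u}(i,i)\,\nu_i(du).
\]
By Tonelli's theorem and \eqref{eq:excessive},
\[
\sum_i\int_0^Tg_t(i,i)h(t,1)\,dt=\sum_i\int_0^Tg_s(1,i)h(s,i)\,ds\le Th(0,1).
\]
As $h(\cdot,1)$ is continuous and positive at $0$, we get $\sum_i\int_0^\varepsilon g_t(i,i)\,dt<\infty$ for some $\varepsilon>0$. The strong Markov property at the first visit to $i$ after time $m\varepsilon$, together with $c\ge0$, gives $\int_{m\varepsilon}^{(m+1)\varepsilon}g_t(i,i)\,dt\le\int_0^\varepsilon g_t(i,i)\,dt$. Hence $\sum_iG(i,i)<\infty$.

Conversely, suppose $\sum_iG(i,i)<\infty$. Define $\eta(1)=1$ and
\[
q_{i,i+1}(\eta(i+1)-\eta(i))=(1+c(i,z))\eta(i)+\sum_{l<i}q_{il}(\eta(i)-\eta(l)).
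\]
Then $\eta$ is positive and increasing, and $Q\eta=(1+c)\eta$. The rates $\hat q_{il}=q_{il}\eta(l)/\eta(i)$, $l\ne i$, define a conservative generator $\hat Q$ with $\hat q_{ii}=-(1+\kappa_i)$. Its minimal transition function is $e^{-t}g_t(i,l)\eta(l)/\eta(i)$. Its Green function $\hat G$ thus satisfies $\hat G(i,l)\le\hat G(l,l)=G(l,l)$, and its explosion time $\hat\zeta$ has mean $\sum_l\hat G(i,l)<\infty$. By the Markov property, $\hat\Px_i(\hat\zeta\le T)>0$ for some $i$. The function $f(s,i)=\hat\Px_i(\hat\zeta\le s)$ solves the backward equation $\partial_sf=\hat Qf$ with $f(0,\cdot)=0$. Consequently $h(t,i)=e^{T-t}\eta(i)f(T-t,i)$ is a nonzero element of $\cH_z$.

Finally, $G(i,i)=(1+\kappa_i)^{-1}(1-\rho_i)^{-1}$, where $\rho_i$ is the expected discount factor, at rate $1+c$, at the first return to $i$. A return requires an upward jump. If the upward rates are at most $K$, then $\rho_i\le K/(K+1)$. This proves the equivalence with \eqref{eq:series}.

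(iv) The first claim is \cite[Theorem 4.2]{BLY}; we include the short argument. Since $1$ is a supersolution, comparison gives $\varphi_{n+1}\le\varphi_n\le1$. The limit is a positive solution by \eqref{eq:apriori} and dominated convergence in \eqref{eq:integral}. If $\varphi\le C$ is a positive solution, then \eqref{eq:FK} and \eqref{eq:cash} give
\[
\tr\varphi(z)(t,i)\le C\,\Ex_{0,i}\big[e^{-p\int_0^\zeta r(Y(s))ds};\ \zeta\le T-t\big].
\]
Under the third condition all traces vanish, so $\varphi=\psi$ by Theorem~\ref{thm:main}. Uniqueness implies $\varphi^*=\psi$. At $z=e_N$ the DPE is linear with $c=pr$, so $\varphi_n(e_N)-\psi_n(e_N)=\sP_n1$. In the limit,
\[
(\varphi^*-\psi)(0,i,e_N)=\Ex_{0,i}\big[e^{-p\int_0^\zeta r(Y(s))ds};\ \zeta\le T\big].
\]
Thus $\varphi^*=\psi$ implies the third condition.
\end{proof}

We give two examples with $\theta>0$. In both, $Q$ is non-explosive and every positive solution is classical. First let $Y$ be a Poisson process of rate $1$, and take $N=1$, $r=0$ and $\sigma=\lambda=1$. Then $c(i,1)=0$ and
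\[
c(i,0)=1+p\sup_{\pi<1}\Big\{(\mu(i)+1)\pi-\frac{1+p}2\pi^2\Big\}.
\]
For $\alpha>0$, this is of order $i^{2\alpha}$ if $\mu(i)=-i^\alpha$, and of order $i^\alpha$ if $\mu(i)=i^\alpha$. By \eqref{eq:series}, the DPE has a unique positive solution exactly when $\alpha\le1/2$ in the first case, and exactly when $\alpha\le1$ in the second.

Next let $q_{i,i+1}=1$ for $i\ge1$ and $q_{i1}=i^2$ for $i\ge2$, with no other jumps. Then \eqref{eq:series} fails for every $z$. Hence the DPE has a continuum of positive classical solutions for all coefficients satisfying (C.1).

\subsection{Verification and Error Estimate}

For a strictly positive function $\varphi$, let $\pi^\varphi(s)$ be the optimizer of $\tilde H$ at
\[
(i,z)=(Y(s-),Z(s-)),\qquad x=\varphi(s,i,z),\qquad y=(\varphi(s,i,z^j))_{j\in A(z)} .
\]
It is well defined by Lemma~\ref{lem:F}(ii). We write $T_n=T\wedge\tau_n$.

\begin{theorem}\label{thm:verif}
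Let $Q$ be non-explosive and $\theta\in(-2,\infty)\setminus\{0\}$. The DPE has a positive solution if and only if $v(0,i,z)<\infty$ for all $(i,z)$. In that case $v=\psi$, and $\pi^*:=\pi^\psi$ belongs to $\tilde\cU$ and is optimal in $\cU$. If $r\ge0$ and $\theta>0$, then $v$ is finite and equals $\varphi^*$. If $r\ge0$, $\theta<0$ and $v$ is finite, then $v$ is a classical solution on $(0,T]$.
\end{theorem}

\begin{proof}
We omit the initial state $(t,i,z)$, take $n\ge i$, and use Lemma~\ref{lem:ito}.

\emph{Step 1: $\psi\le v$.} Let $p>0$ and $\pi\in\cU$. Lemma~\ref{lem:ito}(iii), applied to $\psi_n$, gives
\[
\psi_n\le\Ex\big[((1-\varepsilon)X^\pi(T)+\varepsilon X^0(T))^{-p};\ \tau_n>T\big]\le(1-\varepsilon)^{-p}J(\pi),
\]
so $\psi_n\le v$. If $p<0$, let $\pi$ equal $\pi^{\psi_n}$ up to $T_n$ and zero afterwards. Lemma~\ref{lem:ito}(i) gives $\psi_n=\Ex[X^\pi(T)^{-p};\tau_n>T]\le v$. In both cases, finiteness of $v(0,\cdot,\cdot)$ implies \eqref{eq:fin}.

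\emph{Step 2: $v\le\psi$ under \eqref{eq:fin}.} By Lemma~\ref{lem:ito}(i) and (ii),
\begin{equation}\label{eq:supermart}
\psi\ge\Ex\big[X^\pi(T_n)^{-p}\psi(T_n,Y(T_n),Z(T_n))\big]\ge\Ex\big[X^\pi(T)^{-p};\ \tau_n>T\big]
\end{equation}
for $\pi=\pi^*$, and for every $\pi\in\cU$ if $p<0$. For $\pi=\pi^*$ the first inequality is an equality. Letting $n\to\infty$ gives $v\le\psi$ in both cases, and so $v=\psi$. For $p>0$ it also shows that $\pi^*$ is optimal.

\emph{Step 3: optimality for $p<0$.} Put $\alpha=-p\in(0,1)$ and $X^*=X^{\pi^*}$, and let $\pi\in\cU$. Apply the first inequality in \eqref{eq:supermart} to the wealth $(X^*+\varepsilon X^\pi)/(1+\varepsilon)$, multiply by $(1+\varepsilon)^\alpha$, and subtract the equality for $X^*$. The resulting integrand is nonnegative. Restricting it to $\{\tau_n>T\}$ and letting $n\to\infty$ gives
\[
\Ex\big[(X^*(T)+\varepsilon X^\pi(T))^\alpha-X^*(T)^\alpha\big]\le((1+\varepsilon)^\alpha-1)\psi .
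\]
Divide by $\alpha\varepsilon$. Fatou's lemma yields $\Ex[X^*(T)^{\alpha-1}X^\pi(T)]\le\psi$. By H\"older's inequality,
\[
J(\pi)=\Ex\big[(X^*(T)^{\alpha-1}X^\pi(T))^\alpha X^*(T)^{\alpha(1-\alpha)}\big]\le\psi^\alpha J(\pi^*)^{1-\alpha}.
\]
The supremum of the left side over $\pi$ is $\psi$, so $J(\pi^*)\ge\psi$.

\emph{Step 4: the remaining claims.} Lemma~\ref{lem:ito}(iv) gives $\pi^*\in\tilde\cU$. The claim for $r\ge0$ and $\theta>0$ follows from Theorems~\ref{thm:main} and \ref{thm:unique}(iv). If $r\ge0$ and $\theta<0$, then $v$ is nonincreasing in $t$, because the model is time-homogeneous and extra time can be spent in the bank account. The series $\sum_{l\ne i}q_{il}v(t,l,z)$ is integrable and its terms are nonincreasing. It therefore converges uniformly on $[t,T]$ for every $t>0$.
\end{proof}

\begin{remark}\rm
Let $\rho(i)=-pr(i)$ if $p>0$, and let $\rho(i)$ be the right side of \eqref{eq:merton} if $p<0$. The function $\Ex_{t,i}[\exp(\int_t^T\rho(Y(s))ds);\tau_n>T]$, used for every $z$, is a supersolution on $D_n$ and so dominates $\psi_n$. For non-explosive $Q$, the value is therefore finite whenever $\Ex_{0,i}[\exp(\int_0^T\rho(Y(s))ds)]<\infty$ for all $i$.
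\end{remark}

We turn to the approximation of the optimal strategy. As in \cite{BLY}, let $\pi^{(n)}$ equal $\pi^{\varphi_n}$ up to $T_n$ and zero afterwards. Put $\delta_n(t,i):=\Px_{t,i}(\tau_n\le T)$.

\begin{theorem}\label{thm:error}
Let $\theta>0$.
\begin{enumerate}[\rm(i)]
\item If $r\ge0$ and $Q$ is non-explosive, then on $[0,T]\times D_n\times\cS$,
\[
\psi_n\le v\le J(\pi^{(n)})\le\varphi_n\le\big(\psi_n^\beta+\delta_n^\beta\big)^{1/\beta}.
\]
Consequently,
\begin{equation}\label{eq:rate}
0\le J(\pi^{(n)})-v\le\varphi_n-\psi_n\le\Big(1+\frac\theta2\Big)\delta_n^{2/(2+\theta)} .
\end{equation}
\item There is a market with $N=1$, $T=4$, $r\equiv0$, $\lambda\equiv1$ and non-explosive $Q$ in which, for every $\alpha>2/(2+\theta)$,
\[
\limsup_{n\to\infty}\frac{J(\pi^{(n)};0,1,0)-v(0,1,0)}{\delta_n(0,1)^\alpha}=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:ito}(i) gives $\varphi_n=\Ex[X^{\pi^{(n)}}(T_n)^{-p}]\ge J(\pi^{(n)})$, with equality if $r\equiv0$. Together with Theorem~\ref{thm:verif}, this proves the first three inequalities.

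For the last one, let $w=\delta_n+\varepsilon$ with $\varepsilon>0$. It satisfies $\partial_tw+Qw=0$ on $D_n$, so $\cN(w,(w,\ldots,w))\le0$ there, by \eqref{eq:cash}. By Lemma~\ref{lem:super}, the functions $\psi_n(z)\oplus_\beta w$, $z\in\cS$, form a supersolution of the system on $D_n$. They are at least $1$ at time $T$ and outside $D_n$. Comparison and backward induction give $\varphi_n\le\psi_n\oplus_\beta w$, and we let $\varepsilon\downarrow0$. Finally, $\varphi_n\le1$ and $x\mapsto x^{1+p}$ has Lipschitz constant $1+p$ on $[0,1]$. This gives \eqref{eq:rate}.

(ii) \emph{Step 1: the market.} Let $w_m=2^{-m!}$ and $\varepsilon_m=w_{m+1}$ for $m\ge1$. Integers $K_1<K_2<\cdots$ will be chosen below. The regimes are, in this order, the regime $1$ and blocks $B_1,B_2,\ldots$. Let $o_m$ and $n_m$ be the first and last regimes of $B_m$.

In regime $1$, $\mu=0$ and $\sigma=1$, and the chain jumps to $o_m$ at rate $w_m$. The block $B_m$ consists of $K_m$ transient regimes with $\mu=0$ and $\sigma=1/K_m$, followed by one absorbing regime with $\mu=-K_m$ and $\sigma=1$. The transient regimes are visited in order, and each is left at rate $K_m$. From the last of them the chain jumps to $n_m$ with probability $1-\varepsilon_m$ and to $n_{m+1}$ with probability $\varepsilon_m$. The chain makes finitely many jumps. Since $q_1\ge1/2$,
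\begin{equation}\label{eq:deltam}
0<\delta_{n_m}(0,1)\le2\Big(w_m\varepsilon_m+\sum_{l>m}w_l\Big)\le6\varepsilon_m .
\end{equation}
Put $\omega=1-e^{-1}$. We claim that, if $K_m$ exceeds a threshold depending only on $m$ and $\theta$, then
\begin{equation}\label{eq:gap}
\varphi_{n_m}(t,o_m,0)-v(t,o_m,0)\ge\omega^p(1-\omega)\varepsilon_m^\beta,\qquad t\in[0,1].
\end{equation}
To prove it, start from $(t,o_m,0)$. Let $S$ be the total time spent in the transient regimes, and let $\xi$ be the time until default. Then $\xi$ is a standard exponential variable, $S$, $\xi$ and $W$ are independent, and $S\to1$ in probability as $K_m\to\infty$. The estimates below are uniform in $t\in[0,1]$ and in $K_{m+1}>K_m$.

\emph{Step 2: a lower bound for $\varphi_{n_m}$.} Let $X$ be the wealth of $\pi^{(n_m)}$ and let $\bar X=X(t+(S\wedge2))$. Since $\mu=r=0$ before time $t+S$, we have $\Ex\bar X\le1$. On $\{S<2\}$ we have $X(T)=\bar X$ if $\xi\le S$, and also if the last jump of $Y$ goes to $n_{m+1}$. The latter event has probability $\varepsilon_m$ and is independent of $(\bar X,S,\xi)$. Therefore
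\[
\varphi_{n_m}(t,o_m,0)\ge\Ex[V\bar X^{-p}],\qquad V:=\mathbf 1_{\{S<2\}}\big(\mathbf 1_{\{\xi\le S\}}+\varepsilon_m\mathbf 1_{\{\xi>S\}}\big).
\]
H\"older's inequality gives $\Ex[V^\beta]\le\Ex[V\bar X^{-p}]^\beta(\Ex\bar X)^{1-\beta}$. Hence, as $K_m\to\infty$,
\begin{equation}\label{eq:low}
\varphi_{n_m}(t,o_m,0)\ge\Ex[V^\beta]^{1+p}\longrightarrow\big(\omega+(1-\omega)\varepsilon_m^\beta\big)^{1+p}\ge\omega^{1+p}+(1+p)\omega^p(1-\omega)\varepsilon_m^\beta .
\end{equation}

\emph{Step 3: an upper bound for $v$.} Fix $\eta>0$, and let $I(s)$ be the conditional expectation of $\eta+\mathbf 1_{\{\xi\le1\}}$ given the default history up to time $t+s$. Then $I\ge\eta$, $I(0)=\eta+\omega$, and $I(s)=\eta+1-e^{s-1}$ for $s<\xi\wedge1$. Hold the fraction
\[
\pi(t+s)=-\frac{e^{s-1}}{\eta+1-e^{s-1}}\qquad\text{for }s\le1\wedge S\wedge\xi .
\]
If $S<2$ and $\xi>S$, hold $\pi=-1$ from time $t+S$ until default or maturity. At all other times hold $\pi=0$.

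For $s\le S$ we have $dI(s)=-I(s-)\pi(t+s)\,dM(t+s)$. The wealth at time $t+(S\wedge2)$ is thus $E\,I(S\wedge2)/I(0)$, where $E$ is a Brownian stochastic exponential. Since $|\pi|\le1/\eta$ during this period,
\[
\Ex[E^{-p}\mid S,\xi]\le\exp\Big(\frac{p(1+p)}{2\eta^2K_m^2}\Big)\longrightarrow1 .
\]
On $\{S<2,\ \xi>S\}$, a time $s\ge1$ remains in an absorbing regime with $\mu\le-K_m$. There $k_0:=k(-1)\le-pK_m+p(1+p)/2+p-1$. The position $\pi=-1$ multiplies the conditional expectation of $X^{-p}$ by $e^{k_0s}+2^{-p}\int_0^se^{k_0u}du$. For large $K_m$ this is at most $e^{k_0}+1/|k_0|$, which tends to $0$. Since also $\Px(S\ge2)\to0$, bounded convergence gives
\[
\limsup_{K_m\to\infty}\ \sup_{t\in[0,1]}v(t,o_m,0)\le\omega\Big(\frac{\eta+\omega}{\eta+1}\Big)^p .
\]
The right side tends to $\omega^{1+p}$ as $\eta\downarrow0$. With \eqref{eq:low}, this proves the claim. Choose the $K_m$ successively so that \eqref{eq:gap} holds for all $m$.

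\emph{Step 4: conclusion.} After default, $\varphi_{n_m}=v=1$. The function $\Delta=(\varphi_{n_m}-v)(\cdot,\cdot,0)$ is nonnegative. In regime $1$ both functions take values in $[e^{-\kappa_1T},1]$, on which $F(1,0;\cdot,1)$ is Lipschitz. Subtracting their equations gives
\[
-\partial_t\Delta(t,1)\ge w_m\Delta(t,o_m)-C\Delta(t,1),
\]
with $C>0$ independent of $m$. By \eqref{eq:gap},
\[
\Delta(0,1)\ge e^{-C}\omega^p(1-\omega)\,w_m\varepsilon_m^\beta=e^{-C}\omega^p(1-\omega)\,\varepsilon_m^{\beta+1/(m+1)} .
\]
Since $J(\pi^{(n_m)})=\varphi_{n_m}$, the assertion follows from \eqref{eq:deltam}.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lemma}\label{lem:F}
Fix $(i,z)$ and write $F(x,y)=F(i,z;x,y)$.
\begin{enumerate}[\rm(i)]
\item For $x>0$ and $y\ge0$, $F$ is finite, homogeneous of degree one and nondecreasing in $y$, and $F(x,0)=-c(i,z)x$.
\item If $x$ and all $y_j$ are strictly positive, the optimum over $U(z)$ is attained at a unique point. This point and $F$ are smooth functions of $(x,y)$.
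\item Let $\Phi_s(\xi,\eta):=\xi^{1-1/s}F(\xi^{1/s},\eta^{1/s})$ for $\xi>0$ and $\eta\ge0$. Then $\Phi_a$ is subadditive and $\Phi_b$ is superadditive.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A(z)$ is empty, then $F=-pr(i)x$ and all claims are clear. Otherwise, $k$ is a quadratic polynomial in $(\pi_j)_{j\in A(z)}$. Its Hessian is positive definite if $p>0$ and negative definite if $p<0$. The terms $(1-\pi_j)^{-p}$ are positive. They are convex if $p>0$, and concave with sublinear growth if $p<0$. This gives finiteness, and the rest of (i) is immediate.

For (ii), if $p>0$, then $\tilde H\to\infty$ as $\|\pi\|\to\infty$ or $\pi_j\uparrow1$. If $p<0$, then $\tilde H$ has a maximizer on the closure of $U(z)$. It lies in $U(z)$, because $\partial_{\pi_j}\tilde H\to-\infty$ as $\pi_j\uparrow1$. In both cases the Hessian of $\tilde H$ is definite. Hence the optimizer is unique, and it is smooth by the implicit function theorem.

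For (iii), $\Phi_1=F$ is an infimum of linear functions if $p>0$, and a supremum of linear functions if $p<0$. For $s=\beta$, the substitution $\varrho=\xi\pi$ gives
\[
\Phi_\beta(\xi,\eta)=\opt_{\varrho\in\xi U(z)}\Big\{\xi\,k(\varrho/\xi;i,z)+\sum_{j\in A(z)}\lambda_j(i,z)(\xi-\varrho_j)^{-p}\eta_j^{1+p}\Big\}.
\]
The set of $(\xi,\varrho,\eta)$ with $\xi>0$, $\varrho\in\xi U(z)$ and $\eta\ge0$ is convex. The first term in braces is the perspective of $k$. The other terms are perspectives of $\eta_j\mapsto\eta_j^{1+p}$, composed with linear maps. Their sum is therefore jointly convex if $p>0$ and jointly concave if $p<0$. Partial minimization preserves convexity, and partial maximization preserves concavity. Since $(a,b)=(\beta,1)$ for $p>0$ and $(a,b)=(1,\beta)$ for $p<0$, in both cases $\Phi_a$ is convex and $\Phi_b$ is concave. Both are homogeneous of degree one, which proves (iii).
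\end{proof}

\begin{lemma}\label{lem:ito}
Let $Q$ be non-explosive and start from $(t,i,z)$ with $i\in D_n$. Suppose that each $\varphi(z')$ is regular on $D_n$ and that $\varphi$ solves \eqref{eq:dpe} on $D_n$. Let $R^\pi$ be the process $X^\pi(s)^{-p}\varphi(s,Y(s),Z(s))$, stopped at $T_n$.
\begin{enumerate}[\rm(i)]
\item If $\pi=\pi^\varphi$ up to $T_n$, then $R^\pi$ is a martingale.
\item If $p<0$, then $R^\pi$ is a supermartingale for every $\pi\in\cU$.
\item If $p>0$, $\varphi$ is bounded, and $X^\pi=(1-\varepsilon)X^{\pi'}+\varepsilon X^0$ with $\pi'\in\cU$ and $\varepsilon\in(0,1)$, then $R^\pi$ is a submartingale.
\item If $\varphi$ is a positive solution on all of $\Zx$, then $\pi^\varphi\in\tilde\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i)--(iii) we have $\int_t^{T_n}(1-\pi_j)^{-p}ds<\infty$ a.s. In (i) this follows from Lemma~\ref{lem:F}(ii), in (ii) from sublinear growth, and in (iii) from $1-\pi_j\ge\varepsilon X^0/X^\pi_-$. The jumps of $Y$ can be compensated because $\varphi(z')\in\cC$. By It\^o's formula, $R^\pi$ is a local martingale plus the time integral, up to $T_n$, of
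\[
(X^\pi)^{-p}\Big[\partial_t\varphi+Q\varphi+\tilde H\big(\pi;Y,Z,\varphi(Z),(\varphi(Z^j))_j\big)\Big].
\]
This drift is zero in (i), nonpositive in (ii) and nonnegative in (iii). Claim (ii) follows because $R^\pi\ge0$. Claim (iii) follows because $X^0$ is bounded away from zero up to $T_n$, so that $R^\pi$ is bounded.

In (i), $\pi$ is bounded and its entries are bounded away from $1$ up to $T_n$. The integrands and intensities in $\Gamma^\pi$ are then bounded, so $\sup_{s\le T_n}\Gamma^\pi(s)$ is integrable. Since $(X^\pi)^{-p}=\Gamma^\pi\exp(\int\tilde H(\pi;Y,Z,1,\ldots,1)\,ds)$, the variable $\Xi:=\sup_{s\le T_n}X^\pi(s)^{-p}$ is integrable too. Before $\tau_n$, $R^\pi$ is at most a constant times $\Xi$. At $\tau_n$, the compensation formula gives
\[
\Ex[R^\pi(\tau_n);\ \tau_n\le T]\le\Ex[\Xi]\sum_{z'\in\cS}\sum_{i'\le n}\int_t^T\sum_{l>n}q_{i'l}\,\varphi(s,l,z')\,ds<\infty .
\]
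Thus $\sup R^\pi$ is integrable, which proves (i).

For (iv), $\pi=\pi^\varphi$ is a feedback strategy with bounded paths, so $\pi\in\cU$. The process $1-\delta_n(s,Y(s))$, stopped at $T_n$, is a bounded martingale of finite variation with terminal value $\mathbf 1_{\{\tau_n>T\}}$. It has no jumps in common with $\Gamma^\pi$. The product of the two processes, stopped at $T_n$, is therefore a local martingale. It is a martingale because $\sup_{s\le T_n}\Gamma^\pi(s)$ is integrable. Hence
\[
\Ex[\Gamma^\pi(T);\ \tau_n>T]=1-\delta_n(t,i)\longrightarrow1 .
\]
The supermartingale $\Gamma^\pi$ thus has constant expectation and is a martingale.
\end{proof}

\end{document}
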